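# Training Dynamics of Transformers on Even Pairs and Parity Check: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Even pairs and parity check are basic test cases for how transformers learn regular languages. Huang, Liang and Yang (2025) described gradient descent on a one-layer transformer for these tasks in two phases. The attention layer first makes the data separable. It then stays nearly fixed while the linear layer grows logarithmically and aligns with the max-margin separator. We give a short, self-contained proof. The first phase follows from an induction on one inequality. The second follows from comparison with a single convex problem, and we establish it on a nonempty time interval with absolute constants. We also correct attention inequalities that are false as printed, and show that the stated loss bound, although true, does not imply a small loss within its time horizon.

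## 1. Introduction

Regular languages provide a clean setting for asking what gradient descent does to a transformer. In the *even pairs* task, a model must decide whether `ab` and `ba` together occur an even number of times in a binary string. In *parity check*, it must decide whether `b` does (Delétang et al., 2023).

Huang, Liang and Yang (2025), abbreviated HLY, analyzed the joint training of an attention layer and a linear layer on these tasks. Their main result is the two-phase description for even pairs, stated as their Theorems 4.1, 4.4 and 4.5 and Proposition 4.3. Their proof computes the first three iterates, carries six coupled estimates through an induction with higher-order Taylor expansions, and then runs a perturbed margin-maximization argument with two warm-up times.

We reprove this result for the same model, algorithm and parameter regime, without using any of their lemmas. We make three contributions.

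First, we reduce Phase 1 to one invariant: the linear layer stays close to its initial straight-line motion. The growth rates then follow by summation. The most delicate comparison, between two non-leading tokens, follows from an exact identity.

Second, we remove the margin-maximization argument from Phase 2. Because attention is nearly uniform, the separation constraints force the max-margin solution to point almost along $(1,-1,0,\dots,0)$. Gradient descent with exactly uniform attention follows this same ray, and the true iterates track it.

Third, we obtain the parity results with a few more lines, since the Phase 2 argument does not depend on the task.

Some claims of HLY need correction. One inequality in their Theorem 4.1 fails when the key is the query token itself. We prove it for all other keys and prove the reverse inequality for that key. Section 5 makes similar repairs for parity. Finally, we prove their loss bound as stated, but disprove the accompanying remark that a large scaling parameter makes the loss arbitrarily small by the end of Phase 2.

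## 2. Related Work

**Training dynamics on regular languages.** The setting and the results being reproved are due to HLY. So are two ideas that we use: reducing the dynamics by symmetry, and separating the data by the difference of the first two positions. We know of no other proof of their result. The closest later work, Han and Ghoshdastidar (2026), analyzes layer-by-layer training on a different language and treats even pairs experimentally. Kim and Suzuki (2025) and Wen et al. (2025) study parity with chain-of-thought (CoT) in other training setups. Im et al. (2026) also describe early training through leading gradient terms.

**Implicit bias.** Directional convergence to the max-margin solution was proved for separable logistic regression by Soudry et al. (2018), and studied for attention by Tarzanagh et al. (2023). Our convex problem is only partly separable, as in Ji and Telgarsky (2018). We borrow their splitting along a ray and their comparison point at logarithmic distance. To keep constants independent of the sequence length, we replace their use of strong convexity by a spectral estimate familiar from Landweber iteration (Hanke et al., 1995).

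**Comparison of trajectories.** Comparing a network with a model whose features are frozen is in the spirit of lazy training (Chizat et al., 2019). Summing errors along a nonexpansive gradient map is a standard device, used for instance by Hardt et al. (2016).

## 3. Problem Formulation

**Notations.** We write $M=L_{\max}\ge2$ for the maximum length, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_i$ for the standard basis vectors. Let $\sigma(x)=1/(1+e^{-x})$ and $J(x)=\log(1+e^{-x})$. For $w\in\{\mathtt a,\mathtt b\}$, the other letter is $-w$.

**Tasks.** A sequence $X=w_1\cdots w_L$ has label $y=1$ if $w_L=w_{k(L)}$, and $y=-1$ otherwise.

- For even pairs, $k(L)=1$.
- For parity check on inputs of length $L_0\ge2$, take $M=2L_0-1$ and $k(L)=\max\{1,L-L_0+1\}$. This is HLY's teacher-forced CoT objective together with its even pairs regularizer.

In both tasks, length-one sequences are positive, and $k(L)<L$ for $L\ge2$.

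**One-layer transformer.** Tokens are embedded in $\mathbb R^{2M}$ as $E_\ell^{\mathtt a}=e_{2\ell-1}$ and $E_\ell^{\mathtt b}=e_{2\ell}$. With $x_\ell=E_\ell^{w_\ell}$, the output is
$$
\mathtt T(X)=\Big\langle u,\sum_{\ell\le L}\varphi_\ell x_\ell\Big\rangle,\qquad
\varphi_\ell=\frac{\exp(\langle x_\ell,Wx_L\rangle/\lambda)}{\sum_{j\le L}\exp(\langle x_j,Wx_L\rangle/\lambda)}.
$$

**Learning objective.** The loss is $\mathcal L(u,W)=\sum_{L=1}^M\mathbb E_L\,J(y\mathtt T(X))$, where $\mathbb E_L$ averages over $\{\mathtt a,\mathtt b\}^L$. Write $\mathcal L_t=\mathcal L(u_t,W_t)$. Starting from $u_0=0$ and $W_0=0$,
$$
u_{t+1}=u_t-\eta\nabla_u\mathcal L_t,\qquad
W_{t+1}=W_t-\begin{cases}\eta\lambda\nabla_W\mathcal L_t,&t\le t_0,\\ \eta\nabla_W\mathcal L_t,&t>t_0.\end{cases}
$$

**Parameter regime.** All results assume HLY's conditions $\lambda=\Omega(M^2)$ and $t_0=O(1/(\eta M))$, in the form
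$$
\lambda\ge C_0M^2,\qquad 3\le t_0\le \frac{c_0}{\eta M}.\tag{1}
$$
These imply $\eta M\le c_0/3$. We do not need their further condition $\eta=O(\lambda^{-2/3})$. Set
$$
t_2=\frac{C_1}{\eta},\qquad T=\frac{\lambda^{2/3}}{\eta M},\qquad \delta=\frac{\log\lambda}{\lambda^{1/3}}.
$$
We fix absolute constants $c_0$ small, $C_1$ large, and then $C_0$ large. Thus $\delta$ is as small as we wish and $t_0<t_2\le T/2$. Constants hidden in $O,\Omega,\Theta$ are absolute and independent of these choices. A quantity that is $\Theta(x)$ lies between two positive multiples of $x$.

## 4. Even Pairs Problem

The statements in this section are numbered as in HLY and proved in Appendix B. Following their terminology, $\langle u,E_\ell^w\rangle$ is a *token score* and $\langle E_\ell^{w'},WE_L^w\rangle$ is an *attention score*.

### 4.1 Phase 1: Growth of Token and Attention Scores

**Theorem 4.1 (Phase 1).** *Let $3\le t\le t_0$, and let $w,w',w''$ be any letters.*

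*(1) The token scores satisfy*
$$
\begin{aligned}
\langle u_t,E_1^w\rangle&=\Theta(\eta t),\\
\langle u_t,E_\ell^w\rangle&=-\Theta\Big(\eta^2t^2\textstyle\sum_{L=\ell}^M L^{-2}\Big)&&(\ell\ge2),\\
\langle u_t,E_2^w-E_\ell^w\rangle&=-\Theta(\eta^2t^2)&&(\ell\ge3).
\end{aligned}
$$

*(2) For $2\le L\le M$, the attention scores satisfy*
$$
\begin{aligned}
\langle E_1^w-E_\ell^{w'},W_tE_L^w\rangle&\ge\Omega(\eta^2t^2/L)&&(\ell\ge2),\\
\langle E_\ell^{w'}-E_1^{-w},W_tE_L^w\rangle&\ge\Omega(\eta^2t^2/L)&&(\ell\ge2),\\
\langle E_2^{w'}-E_\ell^{w''},W_tE_L^w\rangle&\ge\Omega(\eta^4t^4/L^2)&&(\ell,L\ge3,\ E_\ell^{w''}\ne E_L^w).
\end{aligned}
$$

*(3) For the excluded key and $L\ge3$, the order is reversed:*
$$
\langle E_2^{w'}-E_L^w,W_tE_L^w\rangle\le-\Omega(\eta^3t^3/L^3).
$$

We compare this with the statement in HLY. **(a)** Their statement suppresses the length factors, which we display. Their induction also begins at $t=3$, since some gaps are zero before then. **(b)** The last bound in part (2) improves their $\eta^4t$ to $\eta^4t^4$. **(c)** Part (3) shows that the exclusion is necessary. The key–query pair $(E_L^w,E_L^w)$ occurs twice as often as $(E_2^{w'},E_L^w)$, so its score grows about twice as fast.

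**Definition 4.2.** Let $o(X)=\sum_\ell\varphi_\ell x_\ell$ be the attention output at time $t_0$. A vector $u$ *separates* the outputs if $y\langle u,o(X)\rangle>0$ for every $X$ of length at most $M$.

**Proposition 4.3.** *The vector $E_1^{\mathtt a}+E_1^{\mathtt b}-E_2^{\mathtt a}-E_2^{\mathtt b}$ separates the outputs.*

### 4.2 Phase 2: Alignment with the Max-Margin Solution

Separability lets us define
$$
u^*=\arg\min\{\|u\|:\ y\langle u,o(X)\rangle\ge1\text{ for all }X\}.
$$

**Theorem 4.4 (Phase 2).** *For $t_2\le t\le T$, we have $\|u_t\|=\Theta(\log(\eta t))$, $\|W_t-W_{t_0}\|\le1$, and*
$$
\Big\langle\frac{u_t}{\|u_t\|},\frac{u^*}{\|u^*\|}\Big\rangle\ge1-\frac12\Big(\frac1{6\|u^*\|}-\frac1{\|u_t\|}\Big)^2.
$$

For a given $\eta$, the norm bound is HLY's $\Omega(\log t)$, since $\log t\le(1+\log(1/\eta))\log(\eta t)$ in this range. Their Lemma B.5 likewise has $\eta$ inside the logarithm.

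**Theorem 4.5 (Loss).** *For $1\le t\le T$,*
$$
\mathcal L_t\le\frac{M\|u^*\|^2}{\eta t}\le\frac{M\|u^*\|^2}{\eta\sqrt t}.
$$
*Moreover, $\|u^*\|\ge\lambda$, $\mathcal L_t\ge M/4$, and*
$$
\mathcal L_t=(M-1)\log2+O\Big(\frac{\log^2(2+\eta t)}{\eta t}+M\delta\Big).
$$

The first display contains HLY's bound. The remaining assertions have two consequences. **(a)** That bound holds because the margin $1/\|u^*\|$ is tiny. Up to time $T$, the loss approaches a positive plateau, so no analysis can make it small there. **(b)** The starting time chosen in the proof of their Lemma B.6 exceeds $9\|u^*\|/\eta$, and hence exceeds $T$. Their Phase 2 interval is therefore empty under (1), whereas ours contains $[T/2,T]$.

## 5. Parity Check Problem

We now train on the CoT objective. The proofs are in Appendix C.

**Theorem 5.1 (Phase 1).** *Let $3\le t\le t_0$. Part (1) of Theorem 4.1 holds, and parts (2) and (3) hold for $L\le L_0$. For $L>L_0$ and $k=L-L_0+1$,*
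$$
\begin{aligned}
\langle E_k^{-w}-E_\ell^{w'},W_tE_L^w\rangle&\ge\Omega(\eta^2t^2/L^2)&&(\ell\ne k),\\
\langle E_\ell^{w'}-E_k^{w},W_tE_L^w\rangle&\ge\Omega(\eta^2t^2/L^2)&&(\ell\ne k),\\
\langle E_1^{w'}-E_\ell^{w''},W_tE_L^w\rangle&\le-\Omega(\eta^3t^3/L^2)&&(\ell\ne 1,k).
\end{aligned}
$$

This makes three further corrections to HLY's Theorem 5.1. The length $L_0$ belongs with the even pairs lengths. Their second inequality has $E_k^{-w}$ in place of $E_k^w$, a misprint that contradicts their first. Their third has the opposite sign.

**Theorem 5.2 (Phase 2 and loss).** *The outputs at time $t_0$ are separable, and Theorems 4.4 and 4.5 hold for the parity objective with its own max-margin solution $u^*$.*

## 6. Conclusion

Both phases are governed by the near-uniformity of attention. It gives the early growth rates by direct summation, fixes the direction of the max-margin solution, and makes the later dynamics nearly those of a convex problem. It also keeps the loss large until time $T$. We make no claim about classification accuracy at time $T$ or about convergence of the loss afterwards.

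## References

- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- G. Delétang et al. Neural networks and the Chomsky hierarchy. *ICLR*, 2023.
- Y. Han and D. Ghoshdastidar. Training dynamics of transformers on unbounded inputs: Attention learning can lag output layer learning. arXiv:2610.20337, 2026.
- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik* 72:21–37, 1995.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- R. Huang, Y. Liang and J. Yang. How transformers learn regular language recognition: A theoretical study on training dynamics and implicit bias. *ICML*, PMLR 267:25516–25549, 2025. arXiv:2505.00926.
- S. Im, C. Oh, Z. Fang and S. Li. How do transformers learn to associate tokens: Gradient leading terms bring mechanistic interpretability. arXiv:2601.19208, 2026.
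- Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
- J. Kim and T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.
- D. A. Tarzanagh, Y. Li, X. Zhang and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.
- K. Wen, H. Zhang, H. Lin and J. Zhang. From sparse dependence to sparse attention: Unveiling how chain-of-thought enhances transformer sample efficiency. *ICLR*, 2025.

## A. Auxiliary Lemmas and Equations

Throughout, $\tau=\eta t$, and $\Delta$ denotes the increment from time $t$ to $t+1$. If all entries of $W$ are at most $B\le\lambda$ in absolute value, then $L\varphi_\ell\in[e^{-2B/\lambda},e^{2B/\lambda}]$. Hence
$$
L\varphi_\ell=1+O(B/\lambda).\tag{2}
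$$

We also use the following textbook facts.

**Lemma A.1.** *Suppose $0\preceq\nabla^2R\preceq\frac2\eta I$, and let $\Phi(b)=b-\frac\eta2\nabla R(b)$. Then $\Phi$ is 1-Lipschitz, $R(\Phi(b))\le R(b)$, and for every $q$,*
$$
\|\Phi(b)-q\|^2+\eta R(\Phi(b))\le\|b-q\|^2+\eta R(q).
$$

*Proof.* The Jacobian of $\Phi$ is symmetric with eigenvalues in $[0,1]$. With $G=\nabla R(b)$, smoothness and convexity give
$$
R(\Phi(b))\le R(b)-\tfrac\eta4\|G\|^2\le R(q)+\langle G,b-q\rangle-\tfrac\eta4\|G\|^2
=R(q)+\tfrac1\eta\big(\|b-q\|^2-\|\Phi(b)-q\|^2\big).\qquad\square
$$

### A.1 Gradient Calculation

Differentiation gives
$$
-\nabla\mathcal L=\sum_L\mathbb E_L\big[y\,\sigma(-y\mathtt T)\nabla\mathtt T\big],\quad
\nabla_u\mathtt T=\sum_\ell\varphi_\ell x_\ell,\quad
\lambda\nabla_W\mathtt T=\sum_\ell\varphi_\ell(\langle u,x_\ell\rangle-\mathtt T)x_\ell x_L^\top.\tag{3}
$$
The last matrix has norm at most $2\|u\|_\infty$. Each column of $W$ is used only by half the sequences of one length. Therefore
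$$
\lambda\|\nabla_W\mathcal L\|\le2M\|u\|_\infty,\qquad \lambda\,|(\nabla_W\mathcal L)_{ij}|\le\|u\|_\infty.\tag{4}
$$

Call $(u,W)$ *symmetric* if the following conditions hold for all letters $w,w'$.

- There is $a\in\mathbb R^M$ with $\langle u,E_\ell^w\rangle=a_\ell$.
- For each $L\ge2$, with $k=k(L)$, there are numbers $s^\pm$ and $s_\ell$ such that
$$
\langle E_k^{\pm w},WE_L^w\rangle=s^\pm,\qquad
\langle E_\ell^{w'},WE_L^w\rangle=s_\ell\quad(\ell<L,\ \ell\ne k),\qquad
\langle E_L^w,WE_L^w\rangle=s_L.
$$
- All other entries of $W$ are zero.

For symmetric parameters, all length-$L$ sequences with label $\pm1$ have the same attention vector $p^\pm$. Define
$$
f^\pm=\sum_{\ell\le L}p^\pm_\ell a_\ell,\qquad g^\pm=\sigma(\mp f^\pm),\qquad r_{L,\ell}=g^-p^-_\ell-g^+p^+_\ell.
$$
Thus $f^\pm$ is the output on those sequences. We suppress the dependence of $s,p,f,g$ on $L$, and write $a(t)$ when the time matters.

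**Lemma A.2.** *Every iterate is symmetric. With $\kappa_\ell=1$ for $\ell<L$ and $\kappa_L=2$, the updates for $t\le t_0$ are*
$$
\Delta a_\ell=\tfrac\eta2\sigma(-a_1)\mathbf 1_{\{\ell=1\}}-\tfrac\eta4\sum_{L\ge\max\{\ell,2\}}r_{L,\ell},\tag{5}
$$
$$
\Delta s^\pm=\pm\tfrac\eta4\,g^\pm p_k^\pm(a_k-f^\pm),\tag{6}
$$
$$
\Delta s_\ell=\tfrac{\eta\kappa_\ell}8\big[r_{L,\ell}(f^--a_\ell)+g^+p^+_\ell(f^--f^+)\big].\tag{7}
$$
*For $t>t_0$, the right sides of (6) and (7) are divided by $\lambda$.*

*Proof.* The initial point is symmetric. Suppose the current iterate is, and draw $X$ uniformly with length $L\ge2$. For either sign, the event $\{y=\pm1,\ w_\ell=w\}$ has probability $1/4$ for every $\ell\le L$. The event $\{y=\pm1,\ w_\ell=w',\ w_L=w\}$ has probability $1/8$ for $\ell\ne k,L$. The key $E_k^{\pm w}$ meets the query $E_L^w$ exactly when $y=\pm1$ and $w_L=w$.

Reading off coordinates in (3) gives the sum in (5), equation (6), and
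$$
\Delta s_\ell=\tfrac{\eta\kappa_\ell}8\big[g^+p_\ell^+(a_\ell-f^+)-g^-p_\ell^-(a_\ell-f^-)\big],
$$
which rearranges to (7). Length-one sequences contribute only the first term of (5). Key–query pairs that never occur receive no gradient. No increment depends on $w$ or $w'$, so symmetry persists. $\square$

## B. Proofs for the Even Pairs Problem

All four lemmas in this appendix apply to both tasks.

### B.1 Phase 1

Here $M\tau\le c_0$. We may therefore absorb any term that is smaller than the leading term by a factor $O(M\tau)$.

**Lemma B.1.** *For $0\le t\le t_0$,*
$$
\|a-\tfrac\tau4e_1\|_1\le\tau/40.\tag{8}
$$
*Moreover, the entries of $W_t$ are at most $\tau^2$ in absolute value, and for $L\ge2$ and $\ell\le L$,*
$$
\begin{aligned}
Lp_\ell^\pm&=1+O(\tau^2/\lambda),\\
Lf^\pm&=a_1+\dots+a_L+O(\tau^3)\in[\tau/5,\tau/3],\\
Lr_{L,\ell}&=g^--g^++O(\tau^2)=\Theta(\tau/L).
\end{aligned}\tag{9}
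$$

*Proof.* We induct on (8), which is trivial at $t=0$. Suppose it holds through time $t$. Then $\|u_j\|_\infty\le\tau$ for $j\le t$, so (4) bounds the entries of $W_t$ by $t\eta\tau=\tau^2$.

The first line of (9) is now (2). The second follows because $a_1+\dots+a_L\in[9\tau/40,11\tau/40]$. The third follows from the first and the mean value theorem:
$$
g^--g^+=\sigma(f^-)-\sigma(-f^+)=\Theta(f^-+f^+)=\Theta(\tau/L).
$$
Finally, (5) gives
$$
\|\Delta a-\tfrac\eta4e_1\|_1\le\tfrac\eta2\big|\sigma(-a_1)-\tfrac12\big|+\tfrac\eta4\sum_{L\ge2}\sum_{\ell\le L}r_{L,\ell}=O(\eta M\tau)\le\eta/40.
$$
This proves (8) at time $t+1$. $\square$

**Proof of Theorem 4.1.** We substitute (9) into (5)–(7) and sum over time. Each summation uses $\sum_{j=m}^{t-1}\eta(\eta j)^i=\Theta(\tau^{i+1})$, valid for $i\in\{1,2,3\}$, $m\in\{1,2\}$ and $t>m$.

*Step 1: token scores.* By (8), $a_1=\Theta(\tau)$. For $\ell\ge2$, (5) gives $\Delta a_\ell=-\Theta(\eta\tau\sum_{L=\ell}^ML^{-2})$. For $\ell\ge3$, it gives
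$$
\Delta(a_\ell-a_2)=\tfrac\eta4\sum_{L=2}^{\ell-1}r_{L,2}+\tfrac\eta4\sum_{L=\ell}^M(r_{L,2}-r_{L,\ell})
=\Theta(\eta\tau)+O(\eta M\tau^2)=\Theta(\eta\tau).
$$
Summing proves part (1), already for $t\ge2$. It also gives $-O(\tau^2)\le a_2\le a_\ell\le0$ for all $\ell\ge2$ and $0\le t\le t_0$. Since $a_1\ge9\tau/40$ and $f^\pm\le\tau/6$, we obtain from (9) that
$$
a_1-f^\pm=\Theta(\tau),\qquad f^\pm-a_\ell=\Theta(\tau/L)\quad(\ell\ge2),\qquad f^--f^+=O(\tau^3/L).\tag{10}
$$
Also $g^\pm p^\pm_\ell=\Theta(1/L)$.

*Step 2: scores at positions $\ell\ne1,k$.* By (7) and (10),
$$
\Delta s_\ell=\Theta(\eta\tau^2/L^3)+O(\eta\tau^3/L^2)=\Theta(\eta\tau^2/L^3).\tag{11}
$$
Hence $s_\ell=\Theta(\tau^3/L^3)$ for $t\ge2$.

*Step 3: the first position.* From here on we use $k=1$. By (6) and (10), $\Delta s^\pm=\pm\Theta(\eta\tau/L)$, so $s^\pm=\pm\Theta(\tau^2/L)$. Every other score in the same column is zero or $O(\tau^3/L^3)$. This proves the first two inequalities of part (2).

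*Step 4: the second position.* Let $3\le\ell\le L$ and $\rho=e^{(s_2-s_\ell)/\lambda}$. Then $p_2^\pm=\rho p_\ell^\pm$, and so $r_{L,2}=\rho r_{L,\ell}$. Thus (7) yields the exact identity
$$
\Delta s_2=\frac\rho{\kappa_\ell}\Delta s_\ell+\frac\eta8r_{L,2}(a_\ell-a_2).\tag{12}
$$
The last term vanishes for $t\le1$ and is $\Theta(\eta\tau^3/L^2)$ for $t\ge2$.

Suppose $\ell<L$. Whenever $s_2\ge s_\ell$, we have $\rho\ge1$. Since $\Delta s_\ell\ge0$, the gap $s_2-s_\ell$ then increases by at least the last term of (12). The gap starts at zero, so it stays nonnegative and is $\Omega(\tau^4/L^2)$ for $t\ge3$. A key that never meets the query has score zero, and the same bound follows from $s_2=\Theta(\tau^3/L^3)$. This completes part (2).

Suppose $\ell=L$. Then $\kappa_L=2$ and $\rho=1+O(\tau^2)$, so (11) and (12) give $\Delta s_2=(\frac12+O(M\tau))\Delta s_L\le\frac34\Delta s_L$. Hence $s_L-s_2\ge s_L/4$, which is part (3). $\square$

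**Proof of Proposition 4.3.** The proposed vector gives the value $1$ on length-one sequences. On a longer sequence with label $\pm1$, it gives $p_1^\pm-p_2^\pm$. This has the sign of $s^\pm-s_2$, which is $\pm$ by Step 3. $\square$

### B.2 Phase 2

Let $v=e_1-e_2\in\mathbb R^M$. The correspondence $a\mapsto u=\sum_\ell a_\ell(E_\ell^{\mathtt a}+E_\ell^{\mathtt b})$ is linear and multiplies norms by $\sqrt2$. By Lemma A.2, exchanging the two letters preserves the problem defining $u^*$. When that problem is feasible, its minimizer is unique, and therefore corresponds to some $a^*\in\mathbb R^M$.

We first locate $a^*$.

**Lemma B.2.** *If the outputs are separable, then $\|u^*\|\ge\lambda$, $a_1^*\ge1$, and $\|a^*/a_1^*-v\|\le8/\lambda$.*

*Proof.* The length-one constraint is $a_1^*\ge1$. Put $N=\|a^*\|_1$ and $S_L=a_1^*+\dots+a_L^*$. At time $t_0$, (1) and (9) give $|Lp_\ell^\pm-1|\le1/(M\lambda)$. The two constraints $\pm\sum_\ell p_\ell^\pm a_\ell^*\ge1$ therefore imply
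$$
L+|S_L|\le\frac N{M\lambda}\qquad(2\le L\le M).
$$
In particular, $\|u^*\|\ge N/M\ge\lambda$. Also,
$$
a^*-a_1^*v=(0,\ S_2,\ S_3-S_2,\ \dots,\ S_M-S_{M-1})
$$
has $\ell_1$-norm at most $2N/\lambda$. Thus $N\le2a_1^*+2N/\lambda$, so $N\le4a_1^*$, and the last claim follows. $\square$

Next consider exactly uniform attention. Define
$$
(Ab)_L=\frac{b_1+\dots+b_L}{L}\quad(2\le L\le M),\qquad h(x)=\log\cosh\frac x2,\qquad R(b)=J(b_1)+\sum_{L=2}^Mh((Ab)_L).
$$
Since $\frac12(J(x)+J(-x))=\log2+h(x)$, the loss at $W=0$ is $(M-1)\log2+R(a)$. At $W=0$, the update (5) is $\Phi(a)=a-\frac\eta2\nabla R(a)$. The rows of $A$ have norm at most one, so $A^\top A\preceq MI$ and $0\preceq\nabla^2R\preceq\frac M4I$. Hence Lemma A.1 applies.

Let $b(0)=0$ and $b(t+1)=\Phi(b(t))$. The values $R_t=R(b(t))\ge0$ are nonincreasing, with $R_0=\log2$.

**Lemma B.3.** *For $t\ge1$ and $\Lambda=\log(2+\tau)$,*
$$
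\|b(t)\|=O(\Lambda),\qquad R_t=O(\Lambda^2/\tau),\qquad \|b(t)-b_1(t)v\|=O(\Lambda^2/\sqrt\tau).
$$

*Proof.* Take $q=\Lambda v$. Since $Av=0$, we have $R(q)=J(\Lambda)\le1/\tau$. Summing Lemma A.1 gives
$$
\|b(t)-q\|^2+\eta\sum_{j=0}^tR_j\le2\Lambda^2+1+\eta R_0=O(\Lambda^2).\tag{13}
$$
This proves the first two claims.

For the third, let $\Pi$ be the orthogonal projection onto $v^\perp$, and put $z=\Pi b$. Then $Ab=Az$ and $\Pi A^\top=A^\top$. Also, $\Pi e_1=(e_1+e_2)/2$ is the row of $A$ with index $L=2$. Writing $x=Ab$, we get
$$
\Pi\nabla R(b)=\tfrac14A^\top Az+A^\top\xi,\qquad \xi_L=h'(x_L)-\tfrac14x_L-\sigma(-b_1)\mathbf 1_{\{L=2\}}.
$$
Two scalar inequalities give $\|\xi\|\le\|\xi\|_1\le R(b)$. The first is $\sigma(-x)\le-\log(1-\sigma(-x))=J(x)$. The second is $|h'(x)-x/4|\le h(x)$. Its two sides are even and vanish at zero, and for $x\ge0$ their derivatives satisfy $\frac14\tanh^2(x/2)\le\frac12\tanh(x/2)$.

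With $Q=I-\frac\eta8A^\top A$, unrolling the recursion gives
$$
z(t)=-\frac\eta2\sum_{j<t}Q^{t-1-j}A^\top\xi(j).
$$
The eigenvalues of $\frac\eta8A^\top A$ lie in $[0,1]$, so
$$
\|Q^mA^\top\|_{\rm op}^2\le\frac8\eta\max_{0\le\mu\le1}\mu(1-\mu)^{2m}\le\frac8{\eta(m+1)}.
$$
As $j$ increases, $R_j$ decreases and $(t-j)^{-1/2}$ increases. Chebyshev's sum inequality and (13) now give
$$
\|z(t)\|\le\sqrt{2\eta}\sum_{j<t}\frac{R_j}{\sqrt{t-j}}\le\frac{2\sqrt{2\eta}}{\sqrt t}\sum_{j<t}R_j=O(\Lambda^2/\sqrt\tau).
$$
The claim follows from $b-b_1v=z-z_1v$. $\square$

The true iterates stay close to this trajectory.

**Lemma B.4.** *For $t\le T$, we have $\|a(t)-b(t)\|=O(\delta)$, and $f^\pm=(Ab(t))_L+O(\delta)$ at every length $L\ge2$. For $t_0\le t\le T$, we have $\|W_t-W_{t_0}\|\le1$.*

*Proof.* We show by induction that $\|a(t)-b(t)\|\le1$ and that the entries of $W_t$ are at most $2$ in absolute value. Both hold at time zero. Suppose they hold at all times $j<t$, where $t\le T$.

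At those times, Lemma B.3 gives $\|a(j)\|=O(\log\lambda)$, and (2) gives
$$
Lp_\ell^\pm=1+O(1/\lambda),\qquad f^\pm=(Aa(j))_L+O(\lambda^{-1}\log\lambda).\tag{14}
$$
Thus $Lr_{L,\ell}$ differs from its value at $W=0$ by $O(\lambda^{-1}\log\lambda)$. Summing over $\ell\le L\le M$ in (5),
$$
\|a(j+1)-\Phi(a(j))\|=O(\eta M\lambda^{-1}\log\lambda)=O(\delta/T).
$$
Since $\Phi$ is 1-Lipschitz, these errors at most add up. Hence $\|a(t)-b(t)\|=O(\delta)\le1$.

Up to time $t_0$, the entries of $W$ are at most $1$ in absolute value by Lemma B.1. By (4), step $t_0$ moves $W$ by at most $2\eta M\le c_0$, and each later step moves it by $O(\delta/T)$. So $\|W_t-W_{t_0}\|\le c_0+O(\delta)\le1$ if $t\ge t_0$. This closes the induction. The estimate for $f^\pm$ follows from (14), which now holds at every time up to $T$. $\square$

**Proof of Theorem 4.4.** The bound on $W_t$ is in Lemma B.4. For $\tau\ge C_1$, Lemma B.3 gives
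$$
J(b_1(t))\le R_t=O(\Lambda^2/\tau)\le\log(1+\tau^{-1/2})=J(\tfrac12\log\tau).
$$
Hence $\frac12\log\tau\le b_1(t)\le O(\log\tau)$. By Lemmas B.3 and B.4,
$$
\|a(t)-b_1(t)v\|=O(\Lambda^2/\sqrt\tau+\delta),
$$
so $\|u_t\|=\Theta(\log\tau)$.

By Lemma B.2, replacing $v$ with $a^*/a_1^*$ adds an error $O(\lambda^{-1}\log\lambda)=O(\delta)$. For $C_1$ and $C_0$ large, $u_t$ is therefore within distance $1/4$ of a positive multiple of $u^*$. Any nonzero vectors $x,x'$ satisfy $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$. Thus
$$
\Big\|\frac{u_t}{\|u_t\|}-\frac{u^*}{\|u^*\|}\Big\|\le\frac1{2\|u_t\|}\le\frac1{\|u_t\|}-\frac1{6\|u^*\|},
$$
where the last step uses $\|u_t\|=O(\log\lambda)\le\lambda\le\|u^*\|$. Squaring and expanding the left side proves the theorem. $\square$

**Proof of Theorem 4.5.** Since $J$ is 1-Lipschitz, Lemma B.4 gives
$$
\mathcal L_t=(M-1)\log2+R_t+O(M\delta).
$$
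Lemma B.3 yields the stated expansion. Since $0\le R_t\le\log2$ and $M\ge2$, we also have $M/4\le\mathcal L_t\le M$. Finally, Lemma B.2 gives $\|u^*\|\ge\lambda$. Hence $\eta t\le\lambda^{2/3}\le\|u^*\|^2$, and $\mathcal L_t\le M\|u^*\|^2/(\eta t)$. $\square$

## C. Proofs for the Parity Check Problem

**Proof of Theorem 5.1.** Steps 1 and 2 in the proof of Theorem 4.1 hold for any $k(L)$. Steps 3 and 4 hold at each length with $k(L)=1$, that is, for $L\le L_0$.

For $L>L_0$ we have $k\ge2$. Substituting (9) and (10) into (6) and (7) gives
$$
\Delta s^\pm=\mp\Theta(\eta\tau/L^2),\qquad \Delta s_1=-\Theta(\eta\tau^2/L^2)+O(\eta\tau^3/L^2).
$$
Hence $s^\pm=\mp\Theta(\tau^2/L^2)$ and $s_1=-\Theta(\tau^3/L^2)$. By Step 2, every other score in the column lies in $[0,O(\tau^3/L^3)]$. The three inequalities follow. $\square$

**Proof of Theorem 5.2.** We construct separating token scores $\bar a$. As in Proposition 4.3, $v$ strictly separates all lengths up to $L_0$. So does $\bar a=v-\varepsilon\sum_{\ell=3}^{L_0}e_\ell$ for small $\varepsilon>0$, and now $\bar a_2,\dots,\bar a_{L_0}<0$.

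We choose $\bar a_L$ for $L=L_0+1,\dots,M$ in turn. Each choice leaves shorter sequences unaffected. At length $L$, the output on label $\pm1$ is a positive multiple of
$$
e^{s^\pm/\lambda}\bar a_k+\sum_{\ell\le L,\ \ell\ne k}e^{s_\ell/\lambda}\bar a_\ell,
$$
with the scores taken at time $t_0$. Choose $\bar a_L$ so that the sum over $\ell$ equals $-\bar a_k$. The expression becomes $(e^{s^\pm/\lambda}-1)\bar a_k$. Since $2\le k\le L_0$, we have $\bar a_k<0$. Since $s^+<0<s^-$, the expression has sign $\pm$.

Thus the outputs are separable. The arguments of Section B.2 use no other property of $k(L)$, so they prove the remaining claims. $\square$
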